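\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Semigroup decay and Banach space geometry]{Semigroup Decay, the Weiss Condition, and Admissibility: Sharp Losses in Terms of Banach Space Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a bounded $C_0$-semigroup with invertible generator $A$, the decay estimate $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ follows from the $L^p$-infinite-time admissibility of $(-A)^{-\alpha/p}$ and implies the $p$-Weiss condition on this operator. We determine how the losses in the two converse implications depend on the Banach space $X$. The Weiss condition yields the rate $((1+\log d_X(t))/t)^{1/\alpha}$, where $d_X(t)$ is the supremum of the Euclidean distortions of the subspaces of $X$ of dimension at most $t$. For every $X$, this rate is attained on a closed subspace of $L^2(0,1;X)$. The rates of Batty--Duyckaerts and Borichev--Tomilov are the two extreme cases, and the result extends to resolvent bounds of positive increase. The loss in passing from decay to admissibility is bounded in terms of dyadic trees in the unit ball of $X$, and the bound is attained when $X$ is a Bochner $L^q$-space with $1\le q<\infty$. In particular, decay and admissibility are equivalent for all such semigroups on $L^p(0,1;X)$ if and only if $X$ has martingale cotype $p$. This answers a question of Wakaiki.
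\end{abstract}

\maketitle

\section{Introduction}

Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\ge0}$ on a Banach space $X$, and suppose that $0\in\varrho(A)$. The classical solutions of
\[
\dot u(t)=Au(t)\quad(t\ge0),\qquad u(0)=x,
\]
are the orbits that start in $D(A)$, and their worst-case decay is measured by $\|T(t)A^{-1}\|$. This paper is about the way in which the geometry of $X$ enters the criteria for such decay.

The most widely used criterion is the resolvent bound
\begin{equation}\label{eq:res}
i\mathbb R\subset\varrho(A),\qquad \|R(i\eta,A)\|=O(|\eta|^\alpha)\quad\text{as }|\eta|\to\infty,
\end{equation}
where $\alpha>0$. Batty and Duyckaerts \cite{BD} showed that \eqref{eq:res} implies
\[
\|T(t)A^{-1}\|=O\big((\log t/t)^{1/\alpha}\big)
\]
on every Banach space. Borichev and Tomilov \cite{BT} removed the logarithm on Hilbert spaces and constructed a Banach space on which it is needed. More general resolvent bounds are treated in \cite{BCT,RSS} for Hilbert spaces, and in \cite{DS} on the side of counterexamples; see also the survey \cite{CST}. Geometric notions such as Fourier type govern the number of derivatives lost by possibly unbounded semigroups \cite{RV,DRV}, but those estimates do not reduce the logarithm for bounded semigroups. We know of no earlier result that identifies which property of $X$ this logarithm measures.

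Wakaiki \cite{W} approached decay through two notions from systems theory, which go back to Weiss \cite{We89,We91}. We need them only for bounded operators.

\begin{definition}
Let $1\le p<\infty$. An operator $C\in\mathcal L(X)$ satisfies the \emph{$p$-Weiss condition} for $A$ if
\[
\sup_{\re\lambda>0}(\re\lambda)^{1-1/p}\|CR(\lambda,A)\|<\infty .
\]
It is \emph{$L^p$-infinite-time admissible} for $A$ if
\[
\sup_{\|x\|\le1}\int_0^\infty\|CT(t)x\|^p\,dt<\infty .
\]
\end{definition}

For fixed $\alpha>0$ and $1\le p<\infty$, consider the following properties:
\begin{enumerate}
\item[(A)] $(-A)^{-\alpha/p}$ is $L^p$-infinite-time admissible for $A$.
\item[(D)] $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ as $t\to\infty$.
\item[(W)] $(-A)^{-\alpha/p}$ satisfies the $p$-Weiss condition for $A$.
\end{enumerate}
On every Banach space, (A) $\Rightarrow$ (D) $\Rightarrow$ (W), and (W) is equivalent to \eqref{eq:res}; see \cite[Lemma~3.4 and Proposition~3.7]{W} and Lemma~\ref{lem:weiss} below. The first implication is a non-uniform version of Datko's theorem, for which see also \cite{PSV}. Wakaiki proved (W) $\Rightarrow$ (D) on Hilbert spaces, and (D) $\Rightarrow$ (A) for multiplication semigroups on $L^q$ with $q\le p$ \cite[Theorems~3.1 and~3.8]{W}. He asked whether (D) $\Rightarrow$ (A) holds for all bounded semigroups on Banach spaces.

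We show that each of the two converse implications is governed by a geometric quantity. For the first, put
\[
d_X(r)\coloneqq\sup\{d(F,\ell^2_{\dim F}):F\subset X,\ 1\le\dim F\le r\},\qquad
\ell_X(r)\coloneqq1+\log d_X(r)
\]
for $r\ge1$, where $d$ is the Banach--Mazur distance. Theorem~\ref{thm:W} states that (W) implies
\[
\|T(t)A^{-1}\|=O\bigg(\Big(\frac{\ell_X(t)}{t}\Big)^{1/\alpha}\bigg),
\]
and that for every $X$ this exact rate occurs on a closed subspace of $L^2(0,1;X)$. Thus the Batty--Duyckaerts logarithm is the logarithm of John's bound $d_X(r)\le\sqrt r$, and the Borichev--Tomilov theorem is the case $d_X\equiv1$. Intermediate losses occur, for example $\log\log t$ for the Kalton--Peck space. It also follows that the Borichev--Tomilov theorem holds on all closed subspaces of $L^2(0,1;X)$ only if $X$ is isomorphic to a Hilbert space.

For the second implication, put
\begin{equation}\label{eq:J}
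J(\tau)\coloneqq\sup_{\|x\|\le1}\int_0^\tau\|(-A)^{-\alpha/p}T(t)x\|^p\,dt,
\end{equation}
so that (A) means that $J$ is bounded. Let $\kappa_{p,X}(n)$ be the supremum of $\delta_1^p+\dots+\delta_n^p$ over the dyadic trees in the unit ball of $X$ with level separations $\delta_1,\dots,\delta_n$; see Section~\ref{sec:trees}. Theorem~\ref{thm:A} states that (D) implies
\[
J(\tau)=O\big(\kappa_{p,X}(\log\tau)\big),
\]
and that this growth occurs on $X$ itself if $X=L^q(0,1;Z)$ for some Banach space $Z$ and $1\le q<\infty$. Consequently, (D) $\Rightarrow$ (A) holds on every space of martingale cotype $p$, and it fails on $L^p(0,1;X)$ for every other $X$. On $L^q(0,1)$ with $1\le q<\infty$, it holds precisely when $q>1$ and $p\ge\max\{q,2\}$.

The extremal semigroups cannot always act on $X$ itself. For instance, every $C_0$-semigroup on $L^\infty$ has a bounded generator \cite{Lotz}, so that (W) implies exponential stability there. We do not know whether the subspace in Theorem~\ref{thm:W} can always be replaced by the whole of $L^2(0,1;X)$.

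Several of our tools come from earlier work. The upper bound in Theorem~\ref{thm:W} follows the Fourier approach of \cite{CS,RSS}, into which we insert a finite-dimensional substitute for Plancherel's theorem. The lower bound uses direct sums of shifted nilpotent blocks, as in Zabczyk's example \cite{Za}; the new point is the construction of the blocks from an arbitrary non-Euclidean norm. The upper bound in Theorem~\ref{thm:A} rests on the observation that the dyadic averages of an orbit form a tree, whose separations control the orbit one unit of time later. That a time delay improves functional calculus estimates is known from \cite{Zw,HR}. The lower bound transfers martingales to lacunary frequencies, an idea of Bourgain \cite{Bo}, and is close to the Littlewood--Paley characterizations of martingale cotype in \cite{Xu,MTX}.

Section~\ref{sec:pre} collects facts about fractional powers, Euclidean distortion, and trees. Section~\ref{sec:poly} contains the two main theorems and examples. Section~\ref{sec:nonpoly} extends the results to non-polynomial rates.

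\subsection*{Notation}
Banach spaces are complex and nonzero. We write $R(\lambda,A)=(\lambda I-A)^{-1}$ for $\lambda$ in the resolvent set $\varrho(A)$, and $c_T\coloneqq\sup_{t\ge0}\|T(t)\|$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized Lebesgue measure. For $1\le q<\infty$ we abbreviate $L^q(0,1;X)$ to $L^q(X)$. The spaces $L^q(\mathbb T^N;X)$, $L^q(L^q(X))$, and $\ell^q(L^q(X))$ are isometric to it. The relation $f\lesssim g$ means that $f\le Cg$ with a constant depending only on the fixed data of the statement, and $f\asymp g$ means $f\lesssim g\lesssim f$. Each of (A), (D), and (W) includes the requirement $0\in\varrho(A)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Fractional powers and resolvent growth}
Let $A$ generate a bounded $C_0$-semigroup, with $0\in\varrho(A)$. The moment inequality \cite[Theorem~II.5.34]{EN} says that, for real $\beta_0<\beta_1$, $0<\vartheta<1$, and $\beta=(1-\vartheta)\beta_0+\vartheta\beta_1$,
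\[
\|(-A)^\beta x\|\lesssim\|(-A)^{\beta_0}x\|^{1-\vartheta}\|(-A)^{\beta_1}x\|^{\vartheta},\qquad x\in D((-A)^{\beta_1}).
\]
By \cite[Proposition~3.1]{BEPS}, property (D) is equivalent to
\begin{equation}\label{eq:interp}
\|T(t)(-A)^{-\alpha/p}\|^p\lesssim(1+t)^{-1},\qquad t\ge0 .
\end{equation}
The next lemma is a version of \cite[Lemma~2.3]{BT}, which concerns $p=1$.

\begin{lemma}\label{lem:weiss}
Let $\alpha>0$ and $1\le p<\infty$. A bounded $C_0$-semigroup on a Banach space satisfies {\rm(W)} if and only if it satisfies \eqref{eq:res}.
\end{lemma}

\begin{proof}
In either case $0\in\varrho(A)$. Let $\beta=\alpha/p$, fix an integer $m>\beta$, and write $\langle\eta\rangle=1+|\eta|$ and $R_1=R(1+i\eta,A)$. Then $\|R_1\|\le c_T$ and $\|A^{\pm1}R_1\|\lesssim\langle\eta\rangle^{\pm1}$. The moment inequality gives $\|(-A)^{\pm\beta}R_1^m\|\lesssim\langle\eta\rangle^{\pm\beta}$. For $\lambda=\xi+i\eta$ with $0<\xi\le1$, the resolvent identity yields
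\[
R(\lambda,A)=\sum_{j=1}^m(1-\xi)^{j-1}R_1^j+(1-\xi)^mR(\lambda,A)R_1^m .
\]
Hence
\begin{align}
\|R(\lambda,A)\|&\lesssim1+\langle\eta\rangle^{\beta}\|(-A)^{-\beta}R(\lambda,A)\|,\label{eq:w1}\\
\|(-A)^{-\beta}R(\lambda,A)\|&\lesssim1+\langle\eta\rangle^{-\beta}\|R(\lambda,A)\|.\label{eq:w2}
\end{align}

Assume (W). By \eqref{eq:w1}, $\xi\|R(\lambda,A)\|\lesssim\xi+(\xi\langle\eta\rangle^\alpha)^{1/p}$. If $\xi=c\langle\eta\rangle^{-\alpha}$ with $c>0$ small, then $\xi\|R(\lambda,A)\|\le1/2$. A Neumann series shows that $i\eta\in\varrho(A)$ and $\|R(i\eta,A)\|\le1/\xi$.

Assume \eqref{eq:res}. Since $R(\lambda,A)=(I-\xi R(\lambda,A))R(i\eta,A)$ and $\xi\|R(\lambda,A)\|\le c_T$,
\[
\|R(\lambda,A)\|\lesssim\min\{\xi^{-1},\langle\eta\rangle^\alpha\}\le\xi^{1/p-1}\langle\eta\rangle^\beta .
\]
Now \eqref{eq:w2} gives the Weiss estimate for $\xi\le1$. For $\xi>1$ it follows from $\|R(\lambda,A)\|\le c_T/\xi$.
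\end{proof}

\subsection{Euclidean distortion}
Let $z_1,z_2,\dots$ be independent random variables, uniformly distributed on the unit circle. Denote by $s_X(N)$ the least $s\ge1$ such that
\[
s^{-2}\sum_{k=1}^N\|x_k\|^2\le\mathbb E\Big\|\sum_{k=1}^Nz_kx_k\Big\|^2\le s^2\sum_{k=1}^N\|x_k\|^2
\qquad\text{for all }x_1,\dots,x_N\in X .
\]
John's theorem gives $d_X(r)\le\sqrt r$, and $d_X$ is bounded if and only if $X$ is isomorphic to a Hilbert space; see \cite{Kw,TJbook}.

\begin{lemma}\label{lem:dist}
For every Banach space $X$, the following statements hold:
\begin{enumerate}[\rm a)]
\item $s_X(N)\le d_X(N)\le Cs_X(N)^2$, with an absolute constant $C$.
\item For fixed $a,b\ge1$, we have $\ell_X(br^a)\lesssim\ell_X(r)$ for $r\ge1$.
\item $\ell_E\lesssim\ell_X$ for every closed subspace $E$ of $L^2(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality $s_X(N)\le d_X(N)$ follows from orthogonality in the span of $x_1,\dots,x_N$. Split a random sum of length $NN'$ into $N$ blocks, and multiply each block by a new independent copy of $z_1$. This does not change the distribution of the sum, so
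\begin{equation}\label{eq:submult}
s_X(NN')\le s_X(N)s_X(N').
\end{equation}

a) By the theorems of Kwapie\'n \cite{Kw} and Tomczak-Jaegermann \cite{TJ}, the distance from a real $m$-dimensional normed space to Euclidean space is at most an absolute constant times the product of its Gaussian type $2$ and cotype $2$ constants computed with $m$ vectors. For a subspace of $X$, the contraction principle bounds each of these constants by an absolute multiple of $s_X(m)$. If $F\subset X$ has complex dimension at most $N$, then $m\le2N$, and $s_X(2N)\le\sqrt2\,s_X(N)$. Averaging the square of the resulting Euclidean norm over unimodular scalars gives a complex Hilbert norm on $F$ with no larger distortion.

b) By a) and \eqref{eq:submult}, $d_X(N^k)\le Cd_X(N)^{2k}$. For $r\ge2$ take $N=\lfloor r\rfloor$ and $k=k(a,b)$ with $br^a\le N^k$. For $r<2$ use John's theorem.

c) Fubini's theorem gives $s_E\le s_X$, and a) applies.
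\end{proof}

\subsection{Trees and martingale cotype}\label{sec:trees}
A \emph{tree of height $n$} in $X$ is a family $(x_Q)$, indexed by the dyadic intervals $Q\subset[0,1)$ of length at least $2^{-n}$, such that $x_Q=(x_{Q_-}+x_{Q_+})/2$ whenever $|Q|>2^{-n}$. Here $Q_-$ and $Q_+$ are the left and right halves of $Q$. Equivalently, the functions $f_k=\sum_{|Q|=2^{-k}}x_Q1_Q$, $0\le k\le n$, form a dyadic martingale. The \emph{level separations} of the tree are
\[
\delta_k\coloneqq\tfrac12\min_{|Q|=2^{1-k}}\|x_{Q_-}-x_{Q_+}\|=\min_{\omega\in[0,1)}\|f_k(\omega)-f_{k-1}(\omega)\| .
\]
We define
\[
\kappa_{p,X}(n)\coloneqq\sup\sum_{k=1}^n\delta_k^p,
\]
the supremum being taken over the trees of height $n$ in the closed unit ball of $X$. For real $r>0$ we put $\kappa_{p,X}(r)\coloneqq\kappa_{p,X}(\lceil r\rceil)$. The sequence $\kappa_{p,X}(n)$ is nondecreasing and lies between $1$ and $n$. Cutting a tree at an intermediate level shows that it is subadditive. Therefore
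\begin{equation}\label{eq:kappa}
\kappa_{p,X}(br)\le\lceil b\rceil\,\kappa_{p,X}(r),\qquad b,r>0 .
\end{equation}

The space $X$ has \emph{martingale cotype $p$} if
\begin{equation}\label{eq:cotype}
\sum_{k=1}^n\|f_k-f_{k-1}\|_{L^p(X)}^p\lesssim\|f_n\|_{L^p(X)}^p
\end{equation}
for all $n$ and all $X$-valued dyadic martingales. This forces $p\ge2$, passes to $L^p(X)$ by Fubini's theorem, and implies that $\kappa_{p,X}$ is bounded. By Pisier's theorem \cite{Pi}, it holds if and only if $X$ has an equivalent norm with modulus of convexity of power type $p$. Every superreflexive space has martingale cotype $p$ for some finite $p$ \cite{Pi}. If $X$ is not superreflexive, then its unit ball contains trees of every height whose separations are all bounded below by a fixed positive number \cite{Ja}, so that $\kappa_{p,X}(n)\asymp n$.

\section{Polynomial decay in Banach spaces}\label{sec:poly}

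\subsection{From the Weiss condition to decay}
Our first main result is the following.

\begin{theorem}\label{thm:W}
Let $X$ be a Banach space, $\alpha>0$, and $1\le p<\infty$.
\begin{enumerate}[\rm a)]
\item If a bounded $C_0$-semigroup on $X$ satisfies {\rm(W)}, or equivalently \eqref{eq:res}, then
\[
\|T(t)A^{-1}\|=O\big((\ell_X(t)/t)^{1/\alpha}\big)\qquad\text{as }t\to\infty .
\]
\item There are a closed subspace $E$ of $L^2(X)$ and a contraction $C_0$-semigroup on $E$ that satisfies {\rm(W)} and
\[
\|T(t)A^{-1}\|\asymp(\ell_X(t)/t)^{1/\alpha}\qquad\text{for all large }t .
\]
\end{enumerate}
\end{theorem}

The same construction shows that both the Borichev--Tomilov theorem and the Gearhart--Pr\"uss theorem characterize Hilbert spaces, in the following sense.

\begin{corollary}\label{cor:hilbert}
For a Banach space $X$ and fixed $\alpha>0$ and $1\le p<\infty$, the following are equivalent:
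\begin{enumerate}[\rm(i)]
\item $X$ is isomorphic to a Hilbert space.
\item {\rm(W)} implies {\rm(D)} for every bounded $C_0$-semigroup on a closed subspace of $L^2(X)$.
\item Every contraction $C_0$-semigroup on a closed subspace of $L^2(X)$ with $\sup_{\re\lambda>0}\|R(\lambda,A)\|<\infty$ is exponentially stable.
\end{enumerate}
\end{corollary}

We prepare for the proofs with a substitute for Plancherel's theorem. On a vertical segment of length $2r$ at distance $\xi$ from $i\mathbb R$, it involves only subspaces of dimension about $r/\xi$.

\begin{lemma}\label{lem:planch}
Let $A$ generate a bounded $C_0$-semigroup on $X$, let $0<\xi\le r$, and put $d=d_X(8r/\xi)$. For all $x\in X$ and $x^*\in X^*$,
\begin{align*}
\xi\int_{-r}^r\|R(\xi+i\eta,A)x\|^2\,d\eta&\le Cc_T^2d^2\|x\|^2,\\
\xi\int_{-r}^r\|R(\xi+i\eta,A)^*x^*\|^2\,d\eta&\le Cc_T^2d^2\|x^*\|^2,
\end{align*}
where $C$ is an absolute constant.
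\end{lemma}

\begin{proof}
Let $N=\lceil r/\xi\rceil$, so that $4N\le8r/\xi$. For $0\le\sigma<1$ define
\[
F_\sigma(\theta)\coloneqq\sum_{l=0}^\infty e^{-(1+i\sigma)(\theta+2\pi l)}\,T\Big(\frac{\theta+2\pi l}{\xi}\Big),\qquad0\le\theta<2\pi .
\]
Then $\|F_\sigma(\theta)\|\le2c_T$. The Fourier coefficients of $F_\sigma$, taken in the strong sense, are
\[
\widehat F_\sigma(k)=\frac{\xi}{2\pi}R\big(\xi+i\xi(k+\sigma),A\big).
\]
The first expression in the lemma is therefore at most
\[
4\pi^2\int_0^1\sum_{|k|\le N}\|\widehat F_\sigma(k)x\|^2\,d\sigma,
\]
and the second is bounded in the same way with $\widehat F_\sigma(k)^*x^*$.

Convolve $F_\sigma(\cdot)x$ with the de la Vall\'ee Poussin kernel of degree $2N-1$. This kernel has $L^1$-norm at most $3$, and its Fourier coefficients equal $1$ for $|k|\le N$. The convolution takes values in a subspace of dimension less than $4N$. Parseval's identity for an optimal Hilbert norm on that subspace gives
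\[
\Big(\sum_{|k|\le N}\|\widehat F_\sigma(k)x\|^2\Big)^{1/2}\le6c_Td\,\|x\| .
\]
Next, let $x_{-N},\dots,x_N\in X$. Parseval's identity in their span gives
\begin{align*}
\Big|\sum_{|k|\le N}\langle x_k,\widehat F_\sigma(k)^*x^*\rangle\Big|
&=\bigg|\frac1{2\pi}\int_0^{2\pi}\Big\langle F_\sigma(\theta)\sum_{|k|\le N}e^{-ik\theta}x_k,\,x^*\Big\rangle\,d\theta\bigg|\\
&\le2c_Td\,\|x^*\|\Big(\sum_{|k|\le N}\|x_k\|^2\Big)^{1/2}.
\end{align*}
The second estimate follows by duality.
\end{proof}

The next two propositions are stated for general resolvent bounds, for later use in Section~\ref{sec:nonpoly}. Given a nondecreasing function $M\colon[0,\infty)\to[1,\infty)$, consider the condition
\begin{equation}\label{eq:M}
i\mathbb R\subset\varrho(A),\qquad\|R(i\eta,A)\|\le M(|\eta|)\quad\text{for all }\eta\in\mathbb R,
\end{equation}
and put
\begin{equation}\label{eq:MX}
M_X(r)\coloneqq M(r)\,\ell_X\big(rM(r)\big),\qquad r\ge1 .
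\end{equation}
As in \cite{RSS}, we say that $M$ has \emph{positive increase} if there are $c_0,\gamma>0$ such that $M(bs)\ge c_0b^\gamma M(s)$ for all $b,s\ge1$.

\begin{proposition}\label{prop:upper}
Let a bounded $C_0$-semigroup on $X$ satisfy \eqref{eq:M}, where $M$ has positive increase. Then there is $K\ge1$ such that
\[
\|T(t)A^{-1}\|\le K/r\qquad\text{whenever }r\ge1\text{ and }t\ge KM_X(r).
\]
\end{proposition}

\begin{proof}
Fix $r,t\ge1$ and unit vectors $x\in X$ and $x^*\in X^*$. Put
\[
\mu=M(r),\qquad d=d_X(8r\mu),\qquad n=\lceil1+1/\gamma+2\log d\rceil,
\]
and abbreviate $R(i\eta,A)$ to $R_\eta$. The constants below are independent of $r$, $t$, $n$, $x$, and $x^*$.

For $|\eta|\le r$ we have $R_\eta=(I+\mu^{-1}R_\eta)R(\mu^{-1}+i\eta,A)$. The two factors commute, and the first has norm at most $2$. Lemma~\ref{lem:planch} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:u1}
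\int_{-r}^r\|R_\eta x\|\,\|R_\eta^*x^*\|\,d\eta\le C\mu d^2 .
\end{equation}
The identity $i\eta R_\eta A^{-1}=R_\eta+A^{-1}$ shows that
\begin{equation}\label{eq:u2}
\|R_\eta^kA^{-1}\|\le C\,\frac{M(|\eta|)^k}{1+|\eta|},\qquad k\ge1,\ \eta\in\mathbb R .
\end{equation}
If $|\eta|\le r$ and $s=\max\{1,|\eta|\}$, then $M(|\eta|)\le c_0^{-1}(s/r)^\gamma\mu$. Since $\gamma(n-1)\ge1$, it follows that
\begin{equation}\label{eq:u3}
\|R_\eta^{n-1}A^{-1}\|\le C^n\mu^{n-1}/r,\qquad|\eta|\le r .
\end{equation}

Fix $\varphi_0\in C_c^\infty((-3/4,3/4))$ with $0\le\varphi_0\le1$ and $\varphi_0=1$ on $[-1/2,1/2]$. Let $\varphi_n$ be the convolution of $\varphi_0$ with $n$ copies of the uniform probability density on $[-1/(4n),1/(4n)]$. Then $\varphi_n$ is supported in $[-1,1]$, equals $1$ on $[-1/4,1/4]$, and satisfies $\|\varphi_n^{(j)}\|_\infty\le(4n)^j$ for $0\le j\le n$. Its inverse Fourier transform $k_n$ has integral $1$, and $|k_n|\le|k_0|$.

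Let $f(s)=T(s)A^{-1}x$ for $s\ge0$ and $f(s)=0$ for $s<0$, and set
\[
g(t)\coloneqq\int_{\mathbb R}k_n(u)f(t-u/r)\,du
=\frac1{2\pi}\int_{\mathbb R}e^{i\eta t}\varphi_n(\eta/r)R_\eta A^{-1}x\,d\eta .
\]
The second equality follows by first replacing $f(s)$ with $e^{-\xi s}f(s)$ and then letting $\xi\to0+$. Since $t\ge1$ and $f$ is bounded and Lipschitz on $[0,\infty)$, we have $\|f(t)-f(t-h)\|\le C|h|$ for all real $h$. Hence
\begin{equation}\label{eq:u4}
\|f(t)-g(t)\|\le\frac Cr\int_{\mathbb R}|u\,k_0(u)|\,du .
\end{equation}

Integrating by parts $n$ times, we obtain
\[
|\langle g(t),x^*\rangle|\le t^{-n}\sum_{j=0}^n\binom nj(n-j)!\,I_j,
\]
where
\[
I_j\coloneqq r^{-j}\int_{-r}^r|\varphi_n^{(j)}(\eta/r)|\,|\langle R_\eta^{n-j+1}A^{-1}x,x^*\rangle|\,d\eta .
\]
For $j=0$ the pairing equals $\langle R_\eta^{n-1}A^{-1}R_\eta x,R_\eta^*x^*\rangle$, so \eqref{eq:u1} and \eqref{eq:u3} give $I_0\le C^n\mu^nd^2/r$. For $j\ge1$ the integrand vanishes unless $|\eta|\ge r/4$, and \eqref{eq:u2} gives
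\[
I_j\le C(4n)^jr^{-j}\mu^{n-j+1}\le C(4n)^j\mu^n/r .
\]
Since $(n-j)!\le n^{n-j}$, there is a constant $C_1$ such that
\[
\|g(t)\|\le\Big(\frac{C_1n\mu}{t}\Big)^n\frac{d^2}{r}.
\]
If $t\ge eC_1n\mu$, the right-hand side is at most $e^{-n}d^2/r\le1/r$. By Lemma~\ref{lem:dist}.b), $n\mu\lesssim M_X(r)$. Together with \eqref{eq:u4}, this proves the proposition.
\end{proof}

For the lower bound, we join a non-Euclidean norm to the Euclidean one by a chain of norms, consecutive members of which differ by a factor of at most $2$. A shift along the chain damps each single frequency quickly, while a suitable superposition of frequencies survives.

\begin{lemma}\label{lem:block}
There is an absolute constant $c_1>0$ with the following property. For every Banach space $X$ and $N\in\mathbb N$, there are a finite-dimensional subspace $F$ of $L^2(X)$ and $B\in\mathcal L(F)$ such that
\begin{enumerate}[\rm a)]
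\item $\|B\|\le6N$ and $\|e^{tB}\|\le1$ for all $t\ge0$;
\item $i\mathbb R\subset\varrho(B)$ and $\|R(i\eta,B)\|\le4$ for all $\eta\in\mathbb R$;
\item $\|e^{tB}\|\ge1/4$ for $0\le t\le c_1\ell_X(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n$ be the largest integer with $2^n<s_X(N)$ if $s_X(N)>1$, and let $n=0$ otherwise. By Lemma~\ref{lem:dist}.a), $c_1\ell_X(N)\le(n+1)/4$ for an absolute constant $c_1>0$.

For unit vectors $x_1,\dots,x_N\in X$, consider the two norms
\[
y\mapsto\Big(\sum_{k=1}^N|y_k|^2\Big)^{1/2},\qquad y\mapsto\Big(\mathbb E\Big\|\sum_{k=1}^Ny_kz_kx_k\Big\|^2\Big)^{1/2}
\]
on $\mathbb C^N$. Both embed isometrically in $L^2(X)$, and both give the coordinate vectors norm $1$. Both are invariant under multiplication of the coordinates by unimodular scalars. By convexity, a diagonal matrix with entries $g_k$ has norm $\max_k|g_k|$ for either of them. By the choice of $n$, we can select the $x_k$, label the two norms as $\nu_0$ and $\nu_1$, and find $b\in\mathbb C^N$ so that
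\[
\nu_1(b)=1,\qquad\nu_0(b)\le2^{-n}.
\]

For $0\le j\le n$, put $\|y\|_j^2\coloneqq\nu_0(y)^2+4^{-j}\nu_1(y)^2$. Let $F$ be the $\ell^2$-sum of the spaces $(\mathbb C^N,\|\cdot\|_j)$. It embeds isometrically in $L^2(X)$. Define
\[
S(y^{(0)},\dots,y^{(n)})\coloneqq\tfrac12(y^{(1)},\dots,y^{(n)},0).
\]
Since $\|y\|_j\le2\|y\|_{j+1}$, we have $\|S\|\le1$. Let $W$ act on each summand as the diagonal matrix with entries $4,8,\dots,4N$, and set
\[
B\coloneqq iW+S-I .
\]
The operators $W$ and $S$ commute, and $e^{itW}$ is an isometry. Thus $e^{tB}=e^{itW}e^{t(S-I)}$ is a contraction, and $\|B\|\le4N+2$. This proves a).

Fix $\eta\in\mathbb R$ and let $G=((1+i\eta)I-iW)^{-1}$, so that $\|G\|\le1$. Choose $k_0\in\{1,\dots,N\}$ minimizing $|\eta-4k|$, and let $P$ be the projection onto the $k_0$th coordinate in each summand. It commutes with $G$ and $S$. Since $|\eta-4k|\ge2$ for $k\ne k_0$, we have $\|G(I-P)\|\le1/2$. On the range of $P$, the norm of $F$ lies between the Euclidean norm and $\sqrt2$ times that norm, so $\|S^mP\|\le\sqrt2\,2^{-m}$. As $S^{n+1}=0$, the operator $i\eta I-B$ is invertible, and
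\[
\|R(i\eta,B)\|=\Big\|\sum_{m=0}^nG^{m+1}S^m\Big\|\le\sum_{m=0}^\infty\big(\sqrt2\,2^{-m}+2^{-m-1}\big)<4 .
\]
This proves b).

Finally, let $u=(2^jb)_{j=0}^n$. Since $1\le\|2^jb\|_j^2\le2$, we have $\|u\|^2\le2(n+1)$. The $j$th component of $e^{t(S-I)}u$ is $\pi_j(t)2^jb$, where
\[
\pi_j(t)=e^{-t}\sum_{m=0}^{n-j}\frac{t^m}{m!}\ge1-\frac{t}{n-j+1}
\]
by Markov's inequality for the Poisson distribution. If $t\le(n+1)/4$, then $\pi_j(t)\ge1/2$ for all $j\le(n+1)/2$. There are at least $(n+1)/2$ such indices. Hence $\|e^{tB}u\|^2\ge(n+1)/8$, which proves c).
\end{proof}

\begin{proposition}\label{prop:lower}
Let $X$ be a Banach space and let $M\colon[0,\infty)\to[1,\infty)$ be nondecreasing. There is a contraction $C_0$-semigroup on a closed subspace $E$ of $L^2(X)$ that satisfies \eqref{eq:M} and
\[
\|T(t)\|\ge\frac14,\qquad\|T(t)A^{-1}\|\ge\frac1{400r}
\]
whenever $r\ge1$ and $0\le t\le c_1M_X(r)/4$.
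\end{proposition}

\begin{proof}
For $m\ge0$ let $r_m=2^m$ and $\mu_m=M(r_m)$. Take $F_m$ and $B_m$ from Lemma~\ref{lem:block} with $N=\lfloor r_m\mu_m\rfloor$, and put
\[
A_m\coloneqq26ir_mI+4\mu_m^{-1}B_m .
\]
The second term has norm at most $24r_m$. If $|\eta|<r_m$, a Neumann series gives $\|R(i\eta,A_m)\|\le1/r_m\le M(|\eta|)$. If $|\eta|\ge r_m$, Lemma~\ref{lem:block}.b) gives $\|R(i\eta,A_m)\|\le\mu_m\le M(|\eta|)$.

Let $E$ be the $\ell^2$-sum of the spaces $F_m$, which embeds isometrically in $L^2(X)$. Then $T(t)=\bigoplus_me^{tA_m}$ is a contraction $C_0$-semigroup on $E$, and its generator $A=\bigoplus_mA_m$ satisfies \eqref{eq:M}. Given $r\ge1$, choose $m$ with $r\le r_m<2r$. If $t\le c_1M_X(r)/4$, then $4t/\mu_m\le c_1\ell_X(r_m\mu_m)$, so $\|e^{tA_m}\|\ge1/4$. Since $\|A_m\|\le50r_m$, we also have $\|e^{tA_m}A_m^{-1}\|\ge1/(200r_m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
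By Lemma~\ref{lem:weiss}, (W) holds if and only if \eqref{eq:M} holds with $M(s)=K_0(1+s)^\alpha$ for some $K_0\ge1$. For this $M$, Lemma~\ref{lem:dist}.b) gives $M_X(r)\asymp r^\alpha\ell_X(r)$. Fix $b>0$ and put
\[
r=b\,(t/\ell_X(t))^{1/\alpha}.
\]
Since $1\le\ell_X(t)\le1+\log t$, we have $t^{1/(2\alpha)}\le r\le t^{2/\alpha}$ for large $t$. For such $t$ it follows that $\ell_X(r)\asymp\ell_X(t)$ and $M_X(r)\asymp b^\alpha t$, with constants independent of $b$.

Taking $b$ small and applying Proposition~\ref{prop:upper}, we obtain a). Taking $K_0=1$ and $b$ large and applying Proposition~\ref{prop:lower}, we obtain the lower bound in b). The upper bound in b) follows from a), applied on $E$, and Lemma~\ref{lem:dist}.c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hilbert}]
If (i) holds, then (ii) follows from Theorem~\ref{thm:W}.a), and (iii) follows from the Gearhart--Pr\"uss theorem \cite[Theorem~V.1.11]{EN}. If (i) fails, then $\ell_X$ is unbounded, so (ii) fails by Theorem~\ref{thm:W}.b). Moreover, the semigroup of Proposition~\ref{prop:lower} with $M\equiv1$ then satisfies $\|T(t)\|\ge1/4$ for all $t$, while $\|R(\xi+i\eta,A)\|\le2\|R(i\eta,A)\|\le2$ for all $\xi>0$. Thus (iii) fails as well.
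\end{proof}

\subsection{From decay to infinite-time admissibility}
Recall the function $J$ from \eqref{eq:J}. By \eqref{eq:interp}, property (D) always gives $J(\tau)=O(\log\tau)$. Our second main result replaces this by a bound adapted to the space.

\begin{theorem}\label{thm:A}
Let $X$ be a Banach space, $\alpha>0$, and $1\le p<\infty$.
\begin{enumerate}[\rm a)]
\item If a bounded $C_0$-semigroup on $X$ satisfies {\rm(D)}, then
\[
J(\tau)=O\big(\kappa_{p,X}(\log\tau)\big)\qquad\text{as }\tau\to\infty .
\]
\item If $X=L^q(Z)$ for some Banach space $Z$ and $1\le q<\infty$, then there is a bounded $C_0$-semigroup on $X$ that satisfies {\rm(D)} and
\[
J(\tau)\asymp\kappa_{p,X}(\log\tau)\qquad\text{for all large }\tau .
\]
\end{enumerate}
\end{theorem}

The question in \cite{W} has the following answer.

\begin{corollary}\label{cor:cotype}
For a Banach space $X$ and fixed $\alpha>0$ and $1\le p<\infty$, the following are equivalent:
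\begin{enumerate}[\rm(i)]
\item $X$ has martingale cotype $p$.
\item {\rm(D)} implies {\rm(A)} for every bounded $C_0$-semigroup on $L^p(X)$.
\end{enumerate}
If these conditions hold, then {\rm(D)} and {\rm(A)} are equivalent for every bounded $C_0$-semigroup on $X$.
\end{corollary}

For a bounded $C_0$-semigroup on $X$, define
\[
V_kx\coloneqq2^k\int_0^{2^{-k}}T(s)x\,ds\quad(k\ge0),\qquad\Delta_k\coloneqq V_k-V_{k-1}\quad(k\ge1),
\]
and put $\Delta_0\coloneqq I$. The geometry of $X$ enters the upper bound only through the next lemma.

\begin{lemma}\label{lem:tree}
For all $x\in X$ and $n\in\mathbb N$,
\[
\sum_{k=1}^n\|T(1)\Delta_kx\|^p\le c_T^{2p}\,\kappa_{p,X}(n)\|x\|^p .
\]
\end{lemma}

\begin{proof}
The averages $x_Q=|Q|^{-1}\int_QT(s)x\,ds$ form a tree in the ball of radius $c_T\|x\|$. If $Q=[a,a+2^{1-k})$, then
\[
\tfrac12(x_{Q_-}-x_{Q_+})=x_{Q_-}-x_Q=T(a)\Delta_kx .
\]
Since $a\le1$, we have $\|T(1)\Delta_kx\|\le c_T\|T(a)\Delta_kx\|$ for every such $Q$. Hence $\|T(1)\Delta_kx\|\le c_T\delta_k$.
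\end{proof}

We also need a reproducing formula of Calder\'on type.

\begin{lemma}\label{lem:repro}
Let $0\in\varrho(A)$ and $\beta>0$. There are operators $G_k\in\mathcal L(X)$, $k\ge0$, commuting with the semigroup, such that
\[
\|(-A)^{\pm\beta}G_k\|\lesssim2^{\pm k\beta}\qquad\text{and}\qquad x=\sum_{k=0}^\infty G_k\Delta_kx\quad\text{for all }x\in X .
\]
\end{lemma}

\begin{proof}
Fix an integer $m>\beta$. Let $P$ be the polynomial with $P(0)=0$ and $P(1)=1$ whose derivative is a constant multiple of $v^m(1-v)^m$. Put $G_0=P(V_0)$ and
\[
G_k\coloneqq\int_0^1P'\big((1-s)V_{k-1}+sV_k\big)\,ds,\qquad k\ge1 .
\]
The $V_k$ commute, so $G_k\Delta_k=P(V_k)-P(V_{k-1})$ for $k\ge1$. They are uniformly bounded and converge strongly to $I$, which gives the expansion of $x$.

We have $\|AV_k\|\le2^k(c_T+1)$ and $\|A^{-1}(I-V_k)\|\le c_T2^{-k}$. Thus $V=(1-s)V_{k-1}+sV_k$ satisfies $\|AV\|\lesssim2^k$ and $\|A^{-1}(I-V)\|\lesssim2^{-k}$. The form of $P'$ now gives $\|A^{\pm m}G_k\|\lesssim2^{\pm km}$ for $k\ge1$. This also holds for $k=0$, because $v^m$ divides $P(v)$. The moment inequality completes the proof.
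\end{proof}

\begin{proposition}\label{prop:weight}
Let $A$ generate a bounded $C_0$-semigroup on $X$, with $0\in\varrho(A)$. Let $\beta>0$ and $1\le p<\infty$, and let $w\colon[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. If $\|T(t)(-A)^{-\beta}\|^p\lesssim1/w(t)$ for $t\ge0$, then
\[
\int_0^\tau\|T(2t+1)(-A)^{-\beta}x\|^p\,dw(t)\lesssim\kappa_{p,X}\big(1+\log w(\tau)\big)\|x\|^p
\]
for all $\tau>0$ and $x\in X$.
\end{proposition}

\begin{proof}
Put $b_k=\|T(1)\Delta_kx\|$ and $h_k(u)=\min\{u2^{-k\beta},2^{k\beta}/u\}$. Then $\sup_kb_k\lesssim\|x\|$ and $\sup_{u>0}\sum_kh_k(u)<\infty$. Since
\[
T(2t)(-A)^{-\beta}G_k=\big(T(t)(-A)^{-\beta}\big)^2(-A)^\beta G_k,
\]
the two estimates of Lemma~\ref{lem:repro} give, with $u=w(t)^{1/p}$,
\[
\|T(2t)(-A)^{-\beta}G_k\|\lesssim\min\{2^{-k\beta},u^{-2}2^{k\beta}\}=u^{-1}h_k(u).
\]
Expanding $x$ and applying H\"older's inequality, we get
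\[
\|T(2t+1)(-A)^{-\beta}x\|^p\lesssim\frac1{w(t)}\sum_{k=0}^\infty h_k\big(w(t)^{1/p}\big)\,b_k^p .
\]
Let $U=w(\tau)^{1/p}$. A change of variables shows that
\[
\int_0^\tau h_k\big(w(t)^{1/p}\big)\frac{dw(t)}{w(t)}\le p\int_0^Uh_k(u)\frac{du}{u}\le2p\min\{1,U2^{-k\beta}\}.
\]
With $n=1+\lceil\beta^{-1}\log_2U\rceil$, the integral in the statement is therefore bounded by a constant multiple of
\[
\sum_{k=0}^nb_k^p+\sum_{k>n}2^{-(k-n)\beta}b_k^p\lesssim\|x\|^p+\sum_{k=1}^nb_k^p .
\]
It remains to apply Lemma~\ref{lem:tree} and \eqref{eq:kappa}.
\end{proof}

The extremal semigroup is a translation with a damping that weakens at high frequencies.

\begin{proposition}\label{prop:translation}
Let $Z$ be a Banach space, $\alpha>0$, and $1\le p,q<\infty$. There are a bounded $C_0$-semigroup on $L^q(Z)$ satisfying {\rm(D)} and a number $\Lambda>1$ such that
\begin{equation}\label{eq:mart}
\sum_{j=1}^n\|f_j-f_{j-1}\|_{L^q(Z)}^p\lesssim J(\Lambda^{\alpha n})\,\|f_n\|_{L^q(Z)}^p
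\end{equation}
for all $n$ and all $Z$-valued dyadic martingales $(f_j)_{j=0}^n$.
\end{proposition}

\begin{proof}
We work on $L^q(\mathbb T;Z)$. For a function $\sigma$ on $\mathbb R$, let $\Op(\sigma)$ multiply the $k$th Fourier coefficient by $\sigma(k)$. If $\sigma\in C^1(\mathbb R)$ is supported in $[-N,N]$, then
\begin{equation}\label{eq:mult}
\|\Op(\sigma)\|\lesssim\|\sigma\|_\infty+N\|\sigma'\|_\infty .
\end{equation}
Indeed, by the Cauchy--Schwarz inequality and the scalar Plancherel theorem, the right-hand side controls the $L^1(\mathbb R)$-norm of the inverse Fourier transform of $\sigma$. Operator identities below are checked on trigonometric polynomials.

\emph{Step 1: the semigroup.}
Let $\psi(\eta)=(1+\eta^2)^{-\alpha/2}$ and $a(\eta)=i\eta-\psi(\eta)$. Fix $\chi_0\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$, and put $\chi_k=\chi_0(2^{-k}\cdot)-\chi_0(2^{1-k}\cdot)$ for $k\ge1$. On the support of $\chi_k$,
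\[
\psi\asymp2^{-k\alpha},\qquad2^k|\psi'|\lesssim2^{-k\alpha},\qquad|a|\asymp2^k,\qquad|a'|\lesssim1 .
\]
By \eqref{eq:mult}, $\Op(\psi)=\sum_k\Op(\chi_k\psi)$ is bounded. Hence $A\coloneqq\partial_\theta-\Op(\psi)$ generates the $C_0$-semigroup $T(t)=U(t)\Op(e^{-t\psi})$, where $U(t)f=f(\cdot+t)$. With $t_k=t2^{-k\alpha}$ and a constant $c>0$, \eqref{eq:mult} also gives
\begin{gather*}
\|\Op(\chi_ke^{-t\psi})\|\lesssim e^{-ct_k},\qquad\|\Op(\chi_k(e^{-t\psi}-1))\|\lesssim t_k,\\
\|\Op(\chi_ke^{-t\psi}/a)\|\lesssim2^{-k}e^{-ct_k}.
\end{gather*}
For $t\ge1$, let $m$ be the largest index with $t_m\ge1$. Then
\[
e^{-t\psi}=1-\chi_0(2^{-m}\cdot)+\sum_{k\le m}\chi_ke^{-t\psi}+\sum_{k>m}\chi_k(e^{-t\psi}-1),
\]
so the first two estimates show that the semigroup is bounded. The third estimate with $t=0$ shows that $\Op(1/a)$ is bounded. This operator is the inverse of $A$, because trigonometric polynomials form a core. The third estimate also gives (D):
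\[
\|T(t)A^{-1}\|\lesssim\sum_{k=0}^\infty2^{-k}e^{-ct2^{-k\alpha}}\lesssim t^{-1/\alpha}.
\]

\emph{Step 2: frequency pieces.}
Fix $\phi\in C_c^\infty((1/2,3/2))$ with $\phi(1)=1$. Let $\Lambda\ge2$ be a power of $2$, to be chosen below, and put $N_j=\Lambda^j$ and $\Pi_j=\Op(\phi(\cdot/N_j))$. We have
\[
\Pi_j=\Op\big(\phi(\cdot/N_j)\,e^{t\psi}(-a)^{\alpha/p}\big)\,U(-t)\,(-A)^{-\alpha/p}T(t).
\]
For $0\le t\le N_j^\alpha$, the first factor has norm $\lesssim N_j^{\alpha/p}$ by \eqref{eq:mult}. Thus $\|\Pi_jf\|^p\lesssim N_j^\alpha\|(-A)^{-\alpha/p}T(t)f\|^p$. Averaging over $N_{j-1}^\alpha\le t\le N_j^\alpha$ and summing over $j$, we get
\begin{equation}\label{eq:LP}
\sum_{j=1}^n\|\Pi_jf\|^p\lesssim J(\Lambda^{\alpha n})\|f\|^p,\qquad f\in L^q(\mathbb T;Z).
\end{equation}

\emph{Step 3: transfer of the martingale.}
Write $f_j-f_{j-1}=v_j(r_1,\dots,r_{j-1})r_j$, where the $r_j$ are the Rademacher functions. The functions $\rho_j(\theta)=\sign\sin(N_j\theta)$ are independent symmetric signs on $\mathbb T$. Put
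\[
u_j=v_j(\rho_1,\dots,\rho_{j-1}),\qquad g_j=u_j\rho_j,\qquad f=f_0+\sum_{j=1}^ng_j .
\]
Then $\|f\|=\|f_n\|_{L^q(Z)}$ and $\|u_j\|=\|g_j\|=\|f_j-f_{j-1}\|_{L^q(Z)}$.

Let $K$ be the inverse Fourier transform of $\phi$. It is a Schwartz function with integral zero, and $\Pi_jg=\int_{\mathbb R}K(s)g(\cdot-s/N_j)\,ds$. In particular, $\Pi_jf_0=0$. If $g$ is constant between consecutive multiples of $\pi/N$, then
\begin{equation}\label{eq:step}
\|g(\cdot-h)-g\|\le2(N|h|)^{1/q}\|g\|,\qquad h\in\mathbb R,
\end{equation}
since a translation by $|h|\le\pi/N$ changes $g$ only on a fraction $N|h|/\pi$ of each interval. We estimate $\Pi_jg_l$ in three cases, with a constant $C$ independent of $\Lambda$.

If $l<j$, then \eqref{eq:step} and $\int K=0$ give $\|\Pi_jg_l\|\le C\Lambda^{-(j-l)/q}\|g_l\|$.

If $l>j$, then $g_l$ has the periodic primitive $\theta\mapsto u_l(\theta)\int_0^\theta\rho_l$, because the last integral vanishes at every jump of $u_l$. This primitive has norm at most $\pi N_l^{-1}\|g_l\|$. Integration by parts gives $\|\Pi_jg_l\|\le C\Lambda^{-(l-j)}\|g_l\|$.

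If $l=j$, then \eqref{eq:step}, applied to $u_j$, gives $\|\Pi_jg_j-u_j\Pi_j\rho_j\|\le C\Lambda^{-1/q}\|g_j\|$. Moreover, $\Pi_j\rho_j(\theta)=\frac{2}{\pi i}e^{iN_j\theta}$.

Combining the three cases, we obtain
\[
\frac2\pi\|g_j\|\le\|\Pi_jf\|+C\sum_{l=1}^n\Lambda^{-\max\{1,|j-l|\}/q}\|g_l\| .
\]
Choose $\Lambda$ so large that $C\sum_{k\in\mathbb Z}\Lambda^{-\max\{1,|k|\}/q}\le1/\pi$. Taking $\ell^p$-norms and using Young's inequality, we find that $\sum_j\|g_j\|^p\le\pi^p\sum_j\|\Pi_jf\|^p$. With \eqref{eq:LP}, this proves \eqref{eq:mart}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
a) By \eqref{eq:interp}, Proposition~\ref{prop:weight} applies with $\beta=\alpha/p$ and $w(t)=1+t$. The part of the integral in \eqref{eq:J} over $[0,1]$ is bounded, and \eqref{eq:kappa} gives the assertion.

b) Apply Proposition~\ref{prop:translation} with $X$ in place of $Z$. Since $L^q(X)$ is isometric to $X$, we obtain a semigroup on $X$ satisfying (D). A tree in the unit ball of $X$ has $\|f_j-f_{j-1}\|_{L^q(X)}\ge\delta_j$ and $\|f_n\|_{L^q(X)}\le1$. Hence $\kappa_{p,X}(n)\lesssim J(\Lambda^{\alpha n})$. The lower bound follows from the monotonicity of $J$ and \eqref{eq:kappa}, and the upper bound follows from a).
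\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cotype}]
If (i) holds, then $\kappa_{p,X}$ and $\kappa_{p,L^p(X)}$ are bounded. Theorem~\ref{thm:A}.a) shows that (D) implies (A) on both spaces, and the reverse implication always holds. If (ii) holds, then $J$ is bounded for the semigroup of Proposition~\ref{prop:translation} with $Z=X$ and $q=p$. In that case \eqref{eq:mart} is the inequality \eqref{eq:cotype}.
\end{proof}

\subsection{Examples}

\subsubsection{Lebesgue spaces}
Let $X=L^q(0,1)$ with $1<q<\infty$, and let $r=\max\{q,2\}$. This space has martingale cotype $r$. H\"older's inequality and $\delta_k\le1$ give $\kappa_{p,X}(n)\lesssim n^{\max\{0,1-p/r\}}$. The space also contains $\ell^r$, and the tree of partial sums of $n^{-1/r}\sum_{k\le n}\pm e_k$ shows that this bound is exact. The largest possible growth under (D) is therefore
\[
J(\tau)\asymp(\log\tau)^{\max\{0,\,1-p/r\}}.
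\]
On $L^1(0,1)$, which is not superreflexive, it is $\log\tau$ for every $p$. Thus the result for multiplication semigroups in \cite[Theorem~3.8]{W} extends to all bounded semigroups on $L^q(0,1)$ when $1<q\le p$ and $p\ge2$. It does not extend when $q=1$ or $q\le p<2$.

For $q\ne2$ we have $d_X(N)\ge N^{|1/q-1/2|}$, so $\ell_X(t)\asymp\log t$ for large $t$. By Theorem~\ref{thm:W}.b), the full Batty--Duyckaerts logarithm is needed on some subspace of the uniformly convex space $L^2(L^q(0,1))$.

\subsubsection{Twisted Hilbert spaces}
Suppose that $X$ has a closed subspace $H$ such that $H$ and $X/H$ are isomorphic to Hilbert spaces. Then $d_X(N)$ is bounded by a constant times a power of $\log N$ for $N\ge2$ \cite{ELP,KP}. On such a space, \eqref{eq:res} therefore implies
\[
\|T(t)A^{-1}\|=O\bigg(\Big(\frac{\log\log t}{t}\Big)^{1/\alpha}\bigg)
\]
for every bounded $C_0$-semigroup. The complexified Kalton--Peck space $Z_2$ is of this kind and satisfies $d_{Z_2}(N)\gtrsim\log N$ \cite{KP}. Hence this rate is attained on a subspace of $L^2(Z_2)$.

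\subsubsection{The Weiss conjecture for fractional powers}
Properties (W) and (A) are equivalent for all bounded semigroups on all closed subspaces of $L^2(X)$ if and only if $X$ is isomorphic to a Hilbert space and $p\ge2$. Sufficiency follows from part a) of Theorems~\ref{thm:W} and~\ref{thm:A}. For necessity, (A) implies (D), so Corollary~\ref{cor:hilbert} applies. The first example with $q=2$ then excludes $p<2$.

\section{Non-polynomial decay in Banach spaces}\label{sec:nonpoly}

For $M_X$ as in \eqref{eq:MX} and $t\ge M_X(1)$, put
\[
M_X^{-1}(t)\coloneqq\sup\{r\ge1:M_X(r)\le t\}.
\]

\begin{theorem}\label{thm:M}
Let $X$ be a Banach space, and let $M\colon[0,\infty)\to[1,\infty)$ be nondecreasing and of positive increase. Every bounded $C_0$-semigroup on $X$ satisfying \eqref{eq:M} obeys
\[
\|T(t)A^{-1}\|=O\big(1/M_X^{-1}(t)\big)\qquad\text{as }t\to\infty .
\]
Moreover, some contraction $C_0$-semigroup on a closed subspace of $L^2(X)$ satisfies \eqref{eq:M} and $\|T(t)A^{-1}\|\asymp1/M_X^{-1}(t)$ for all large $t$.
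\end{theorem}

On a Hilbert space $M_X=M$, and the first assertion is the theorem of Rozendaal, Seifert, and Stahn \cite{RSS}. On an arbitrary space, John's theorem gives
\[
M_X(r)\lesssim M(r)\big(\log(1+r)+\log(1+M(r))\big).
\]
The right-hand side is the function $M_{\log}$ of Batty and Duyckaerts \cite{BD}.

\begin{proof}
Since $\ell_X$ is nondecreasing, $M_X(br)\ge c_0b^\gamma M_X(r)$ for $b,r\ge1$. Given $K\ge1$, choose $b\ge1$ with $c_0b^\gamma\ge K$. If $M_X(r)\le Kt$, then either $r<b$ or $M_X(r/b)\le t$. Hence $M_X^{-1}(Kt)\le bM_X^{-1}(t)$, so constant factors in the argument of $M_X^{-1}$ do not affect its order.

For large $t$, Proposition~\ref{prop:upper} gives $\|T(t)A^{-1}\|\le K/M_X^{-1}(t/K)$, which proves the first assertion. For the second, apply Proposition~\ref{prop:lower} with $r=2M_X^{-1}(4t/c_1)$. The matching upper bound follows from the first assertion, because $M_E\lesssim M_X$ by Lemma~\ref{lem:dist}.c).
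\end{proof}

The equivalence of decay and admissibility has a weighted form. It covers the rates $t^{-a}(\log t)^{-b}$ with $a,b\ge0$, including those studied in \cite[Section~4]{W}.

\begin{theorem}\label{thm:w}
Let $X$ have martingale cotype $p<\infty$, and let $A$ generate a bounded $C_0$-semigroup on $X$ with $0\in\varrho(A)$. Let $\beta>0$, and let $w\colon[0,\infty)\to[1,\infty)$ be continuous and nondecreasing with $w(2t)\lesssim w(t)$. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\|T(t)(-A)^{-\beta}\|=O(w(t)^{-1/p})$ as $t\to\infty$.
\item $\displaystyle\int_0^\infty\|T(t)(-A)^{-\beta}x\|^p\,dw(t)\lesssim\|x\|^p$ for all $x\in X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Since $w(2t+1)\lesssim w(t)$, Proposition~\ref{prop:weight} applies to the weight $t\mapsto w(2t+1)$. As $\kappa_{p,X}$ is bounded, this controls the integral in (ii) over $[1,\infty)$. The integral over $[0,1]$ is controlled by the boundedness of the semigroup.

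Conversely, for $y=(-A)^{-\beta}x$ we have
\[
w(t)\|T(t)y\|^p\le c_T^p\Big(w(0)\|y\|^p+\int_0^t\|T(s)y\|^p\,dw(s)\Big),
\]
so (ii) implies (i).
\end{proof}

\end{document}
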